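# Membership in the Trellis Generated by Three Clusterings Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse cluster trellis supports exact inference when it is closed under recursive complement. Given some clusterings of N elements, there is a unique smallest closed trellis that contains their clusters and the whole dataset. We ask how hard it is to tell what this trellis contains. For two clusterings, membership of a cluster can be decided in linear time. For three, the problem is EXPTIME-complete, and there is a constant γ > 1 such that no deterministic algorithm solves it in time O(γ^N). This bound needs no complexity assumption, and it matches a 3^N·poly(N) algorithm up to the base of the exponential. When the number of clusterings is part of the input, it is also EXPTIME-hard to distinguish a closure that is the full trellis from one with at most 2^(N^ε) vertices, for every fixed 0 < ε < 1.

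## 1 Introduction

Greenberg et al. [4] introduced the cluster trellis to compute partition functions, marginals and MAP clusterings exactly. The full trellis has a vertex for every nonempty subset of the data, which confines it to small datasets. They therefore also consider sparse trellises that are *closed under recursive complement*: if one cluster contains another, their difference is also a cluster. On such a trellis, their dynamic programs take time polynomial in the number of vertices.

A natural way to choose a sparse trellis is to run several clustering heuristics, keep the clusters they return, and add the differences that closure demands. Each new cluster can create further containments, so the result is hard to foresee. Will it represent a particular clustering? Will it be sparse at all? Can we find out in subexponential time?

This paper answers these questions in the worst case.

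- For two input clusterings, membership in the closure can be decided in O(N) time, even when the closure is exponentially large (Theorem 1).
- For three, membership is EXPTIME-complete and has no deterministic subexponential algorithm (Theorem 2).
- For lists of O(N) clusterings, the same is true of deciding whether the closure is the full trellis (Theorem 3).

It follows that MAP correlation clustering over the closure of three given clusterings is EXPTIME-hard (Fact 6). Over the full trellis, the corresponding decision problem is in NP.

## 2 Closed Trellises

Let D be a dataset of N elements. A cluster is a nonempty subset of D, and a clustering is a partition of D into clusters, given as a list of N labels. We identify a trellis with its family of clusters and adjoin the empty set for convenience. We include the root D, where the recursions of [4] start.

**Definition 1. (Closure)** A family T of subsets of D is *closed* if D ∈ T, and B∖A ∈ T whenever A, B ∈ T and A ⊆ B. The *closure* ⟨𝒞₁,…,𝒞ₖ⟩ of k ≥ 1 clusterings is the smallest closed family containing all their clusters. It is *full* if it contains every subset of D.

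A closed family contains the complements of its members. It also contains their disjoint unions, since A ∪ B = D∖((D∖A)∖B) for disjoint A and B.

We say that a family *respects* a triple if, whenever it contains two entries of the triple, it contains the third. Thus a closed family respects (A, B, A ∪ B) for all disjoint A and B.

**Definition 2. (Membership)** The problem MEMBERₖ is to decide, given k clusterings and a set S ⊆ D, whether S ∈ ⟨𝒞₁,…,𝒞ₖ⟩.

```
Algorithm 1  Close(𝒞₁,…,𝒞ₖ)
  Mark D and every input cluster
  while some marked set A is unprocessed do
      for every B with B ⊆ A or A ⊆ B do
          if B is marked then mark A △ B
      Declare A processed
  return the marked sets
```

**Fact 1.** *After reading its input, Algorithm 1 computes the closure in time 3^N·poly(N).*

**Fact 2.** *The indicator vector of every member of the closure is an integer combination of the indicator vectors of the input clusters.*

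All proofs are in the Appendix.

## 3 Two Clusterings

For two clusterings, the necessary condition in Fact 2 is also sufficient. Form the bipartite multigraph whose two vertex classes are 𝒞₁ and 𝒞₂, with an edge for each element joining the two clusters that contain it.

**Theorem 1.** *A set S belongs to ⟨𝒞₁,𝒞₂⟩ if and only if there is an integer function h on the vertices such that*

h(A) − h(B) = 1_S(d) for all A ∈ 𝒞₁, B ∈ 𝒞₂ and d ∈ A ∩ B.

*Consequently, MEMBER₂ can be decided with O(N) word operations.*

Sufficiency fails for three clusterings. Let D consist of the six points (a,b,c) ∈ {0,1}³ with a+b−c ∈ {0,1}, and cluster them by each of the three coordinates. The six clusters are pairwise incomparable, so closure adds only ∅ and D. The set with indicator a+b−c is missing.

## 4 Three Clusterings

**Theorem 2.** *For every fixed k ≥ 3, MEMBERₖ is EXPTIME-complete. Moreover, there is a constant γ > 1 such that no deterministic algorithm decides it in time O(γ^N).*

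The reduction has three stages. Each increases the number of objects by only a constant factor, which gives the exponential bound in N.

### 4.1 Pair Systems

Closure is symmetric: any two of A, B and their disjoint union yield the third. We first put alternating computation into a form with this symmetry.

**Definition 3. (Pair System)** A *state* is a pair (u,v) of n-bit words, and 0 denotes the all-zero word. A *pair system* is a Boolean circuit Λ whose input is two states. States s and t are *linked* if Λ(s,t) = 1 or Λ(t,s) = 1. The *derivable* states form the smallest family that

- contains (0,0),
- contains every state linked to one of its members, and
- respects every triple ((u,0), (0,v), (u,v)).

**Fact 3.** *Fix L ∈ DTIME(2^O(m)). From a string of length m, one can compute in polynomial time a pair system and a word u₀ such that the string is in L if and only if (u₀,0) is derivable. The word length and the circuit size are O(m).*

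### 4.2 Constraint Systems

Next we replace the circuit by constraints on at most three variables.

**Definition 4. (Constraint System)** A *constraint system* has a set of variables W, divided into two *sides* W₁ and W₂, and constraints of two kinds.

- A *conflict* is a pair {x,y} of distinct variables on the same side.
- A *requirement* x → Y has 1 ≤ |Y| ≤ 2 and x ∉ Y. At most one member of Y lies on the side opposite to x.

A set X ⊆ W is *feasible* if it contains no conflict and meets Y for every requirement x → Y with x ∈ X. A *flip* passes between two feasible sets that differ in one variable. A *split* is a triple (X∩W₁, X∩W₂, X) of feasible sets. The *reachable* sets form the smallest family that contains ∅, is closed under flips, and respects all splits.

**Fact 4.** *From a pair system with word length n and circuit size g, and a word u₀, one can compute in polynomial time a constraint system with O(n+g) variables and constraints, together with a feasible set X₀ ⊆ W₁. The set X₀ is reachable if and only if (u₀,0) is derivable.*

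### 4.3 The Dataset

Given a constraint system, we define three clusterings. Their named clusters are called *blocks*.

- Every variable x is a block of 𝒞₁.
- Each side i has two *switches*, σᵢ in 𝒞₂ and σᵢ′ in 𝒞₃.
- Every constraint has its own *helpers*, p in 𝒞₂ and p′ in 𝒞₃. A requirement with |Y| = 1 has only p.

Each element of D is specified by the set of blocks containing it.

| For each | Elements |
|---|---|
| (once) | an element d₀ in no block |
| switch or helper q | {q} |
| variable x ∈ Wᵢ | {x,σᵢ}, {x,σᵢ′} |
| conflict {x,y} | {x,p}, {y,p′}, {p,p′} |
| requirement x → {y,y′}, x ∈ Wᵢ | {x,p,p′}, {y,p,σᵢ′}, {y′,p′,σᵢ} |
| requirement x → {y}, x ∈ Wᵢ | {x,p}, {y,p,σᵢ′} |

No element lies in two blocks of the same clustering. We complete each clustering with one cluster holding all its remaining elements. The size N is linear in the number of variables and constraints.

**Definition 5. (Valid Vector)** Let c assign an integer coefficient to every block. Its *value* at an element is the sum of the coefficients of the blocks containing that element. The vector c is *valid* if all its values are 0 or 1. Then S(c) is the set of elements of value 1, and the *content* of c is X(c) = {x ∈ W : c(x) = −1}.

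**Fact 5.** *For every valid c, the content X(c) is feasible, and S(c) ∈ ⟨𝒞₁,𝒞₂,𝒞₃⟩ if and only if X(c) is reachable. For every feasible X ⊆ W₁, a valid c with X(c) = X, c(σ₁) = 1 and c(σ₂) = 0 can be computed in polynomial time.*

The switches are what control the closure. A negative coefficient on side i forces the switches of that side to have coefficient 1, and no switch can have coefficient 2. Two disjoint sets with nonempty contents must therefore use opposite sides, so their union is a split.

## 5 Sparsity and Inference

One might hope that predicting the size of the closure is easier than deciding membership. In the worst case it is not.

**Theorem 3.** *Given at most 2N+3 clusterings of N elements, deciding whether their closure is full is EXPTIME-complete. For some γ > 1, it has no deterministic O(γ^N) algorithm. For every fixed 0 < ε < 1, it remains EXPTIME-hard under the promise that the closure is either full or has at most 2^(N^ε) members.*

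In correlation clustering, the *score* of a clustering is the total weight of the pairs that share a cluster, and its energy is the exponential of its score. Inference over a trellis ranges over the clusterings whose clusters all belong to that trellis.

**Fact 6.** *Given three clusterings and pairwise weights, the following tasks over their closure are EXPTIME-hard, and for some γ > 1 have no deterministic O(γ^N) algorithm:*

1. *computing the MAP score, with weights ±1;*
2. *approximating the partition function within a factor 2^N, with weights ±N².*

Here the input is the three clusterings. Inference on an explicitly listed closed trellis remains polynomial in the length of the list.

## 6 Related Work

The closure condition comes from [4], and sparse trellises were later extended to hierarchical clustering [10]. Kane and Tao [8] bound the number of ways to split a member of a set family into two others, which governs the cost of such dynamic programs. These works concern computation on a family that is already available.

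Closed families are the finite Dynkin systems. They also appear as concrete quantum logics [12] and as quasi-fields in auction theory [7]. Amarilli, Monet and Suciu [1] study generation by disjoint union and subset complement, and ask whether inclusion–exclusion identities can be realized by these operations. Our hard instances come with an integer identity for the target set, and yet deciding whether that set can be generated is EXPTIME-complete. We know of no earlier classification of this membership problem.

The closest complexity results concern total operations. Mary and Strozecki [11] show that membership is polynomial for closure under any fixed set of Boolean operations applied coordinatewise. Kozik [9] obtains EXPTIME-completeness over a larger finite domain. Subset difference is a Boolean operation that is only partially defined, and Theorem 2 shows that this is enough for EXPTIME-completeness.

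Several of our ingredients are standard. Theorem 1 uses a height-function argument of the kind familiar from tilings [14]. The flips in Section 4.2 follow ideas from constraint logic [6] and the connectivity of satisfying assignments [3]. Deriving explicit time lower bounds from alternation follows Stockmeyer and Chandra [13].

## 7 Conclusion

Membership in the closure of two clusterings is decided by a graph search. With a third clustering, the closure can simulate any exponential-time computation. Our lower bounds are worst-case, and we have not optimized γ. We leave open the best base of the exponential, and the complexity of deciding fullness for a fixed number k ≥ 3 of clusterings.

## References

[1] A. Amarilli, M. Monet, D. Suciu. The non-cancelling intersections conjecture. arXiv:2401.16210, 2024.

[2] A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM*, 1981.

[3] P. Gopalan, P. Kolaitis, E. Maneva, C. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM J. Comput.*, 2009.

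[4] C. Greenberg, N. Monath, A. Kobren, P. Flaherty, A. McGregor, A. McCallum. Compact representation of uncertainty in clustering. *NeurIPS*, 2018.

[5] J. Hartmanis, R. Stearns. On the computational complexity of algorithms. *Trans. AMS*, 1965.

[6] R. Hearn, E. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theor. Comput. Sci.*, 2005.

[7] R. Holzman, N. Kfir-Dahav, D. Monderer, M. Tennenholtz. Bundling equilibrium in combinatorial auctions. *Games Econ. Behav.*, 2004.

[8] D. Kane, T. Tao. A bound on partitioning clusters. *Electron. J. Combin.*, 2017.

[9] M. Kozik. A finite set of functions with an EXPTIME-complete composition problem. *Theor. Comput. Sci.*, 2008.

[10] S. Macaluso et al. Cluster trellis: data structures & algorithms for exact inference in hierarchical clustering. *AISTATS*, 2021.

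[11] A. Mary, Y. Strozecki. Efficient enumeration of solutions produced by closure operations. arXiv:1712.03714, 2017.

[12] P. Pták, S. Pulmannová. *Orthomodular Structures as Quantum Logics*. Kluwer, 1991.

[13] L. Stockmeyer, A. Chandra. Provably difficult combinatorial games. *SIAM J. Comput.*, 1979.

[14] W. Thurston. Conway's tiling groups. *Amer. Math. Monthly*, 1990.

## A Notation

| Symbol | Description |
|---|---|
| D, N | the dataset and its size |
| ⟨𝒞₁,…,𝒞ₖ⟩ | the closure of k clusterings |
| W₁, W₂ | the sides of a constraint system |
| S(c), X(c) | the set and the content of a valid vector |
| eⱼ | the unit vector of block j |
| [x] | 1 if x is in the content under discussion, and 0 otherwise |

## B Proofs of Facts 1 and 2

*Proof of Fact 1.* Every marked set belongs to the closure. If two marked sets are comparable, their difference is marked by the time the later of them has been processed. The output is therefore closed. The number of pairs examined is at most Σ_A (2^|A| + 2^(N−|A|)) = 2·3^N. ∎

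*Proof of Fact 2.* The sets with the stated property include D and the input clusters. They form a closed family, since the indicator of B∖A is 1_B − 1_A when A ⊆ B. ∎

## C Proof of Theorem 1

*Proof.* Necessity is Fact 2. For sufficiency, add a constant so that h ≥ 0, and use induction on the sum of h. Let M be its maximum. If M = 0, then S = ∅. Assume M > 0.

Suppose some B ∈ 𝒞₂ has h(B) = M. All its neighbors then have height M, so B is disjoint from S. Lowering h(B) by one gives a function for S ∪ B. This set is in the closure by induction, and hence so is S.

Otherwise, some A ∈ 𝒞₁ has h(A) = M and all its neighbors are lower. Then A ⊆ S, and lowering h(A) by one gives a function for S∖A. Again S is in the closure.

To test whether h exists, set h = 0 at one vertex of each component, propagate along a spanning forest, and check the N edges. ∎

## D Proof of Fact 3

*Proof.* We use the theorem ASPACE(m) = DTIME(2^O(m)) [2]. It provides an alternating machine for L with one tape of O(m) cells, which initially holds the input. We may assume that every configuration κ is accepting, rejecting, existential or universal, and that the last two kinds have two successors κ₀ and κ₁, possibly equal.

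The *winning* configurations form the smallest set containing the accepting ones, the existential ones with a winning successor, and the universal ones whose successors both win. The input is in L exactly when the initial configuration wins.

Encode configurations cell by cell. Using three different nonzero two-bit tags, give each κ three names: name(κ), name(κ,0) and name(κ,1). Let u₀ = name(κ) for the initial configuration κ. The links are:

1. (u,0) with (0,u), for every word u;
2. (name(κ,j), 0) with (name(κⱼ), 0), for existential or universal κ and j ∈ {0,1};
3. (name(κ), 0) with (0,0), for accepting κ;
4. (name(κ), 0) with (name(κ,0), name(κ,1)), for universal κ;
5. (name(κ), 0) with (name(κ,j), name(κ,j)), for existential κ and j ∈ {0,1}.

A circuit of size O(m) recognizes these pairs. Indeed, one scan checks that a string encodes a configuration and finds its kind, and each cell of κⱼ depends only on j and three cells of κ.

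If κ wins, then (name(κ),0) is derivable, by induction on the definition of winning. Link 3 handles accepting configurations. If (name(κⱼ),0) is derivable, links 2 and 1 give (name(κ,j),0) and (0,name(κ,j)). The triple rule followed by link 4 or 5 completes the step.

For the converse, call a word *true* if it is 0, or name(κ) with κ winning, or name(κ,j) with κⱼ winning. Let 𝒢 consist of all pairs of true words, together with the extra states (name(κ,j), name(κ,j)) for winning existential κ.

Each of (u,0) and (0,u) is in 𝒢 exactly when u is true. So links 1–3 preserve membership in 𝒢 in both directions. Each end of link 4 or 5 is in 𝒢 exactly when κ wins.

It remains to check the triples. If (u,0) and (0,v) are in 𝒢, so is (u,v). If (u,v) ∈ 𝒢 and one of u, v is true, so is the other, because the extra states have u = v. Thus 𝒢 contains every derivable state. In particular, if (u₀,0) is derivable, the initial configuration wins. ∎

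## E Proof of Fact 4

*Proof.* We use 2n *state bits* s = (u,v) and 4n *link bits* z = (s₁,s₂). The bits of v belong to side 2, and all other bits to side 1. Define

Ψ(s,z) = Λ(s₁,s₂) ∧ (s = s₁ ∨ s = s₂).

If Ψ(s,z) = Ψ(t,z) = 1, then s and t are equal or linked. Conversely, linked states have such a common z.

**Construction.** For every bit b, introduce *literal* variables b⁰ and b¹ on its side, representing b = 0 and b = 1. By De Morgan's laws, Ψ has a monotone circuit over the literals with size O(n+g) and fan-in at most two. Pass each literal through an OR gate of fan-in one before any other use.

Make every gate a variable on side 1. An OR gate x with input set Y has the requirement x → Y. An AND gate x has a requirement x → {y} for each input y. Call the output gate G.

Add variables a₁, P, Q, R on side 1 and a₂ on side 2. For each state bit b, add a variable b⁺ on its side. Impose:

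1. the conflicts {Q,R} and {b⁰,b¹} for every bit b;
2. b¹ → {aᵢ}, aᵢ → {b⁺,R} and b⁺ → {b⁰,b¹}, for every state bit b on side i;
3. R → {a₁}, R → {a₂}, and R → {b⁰,b¹} for every link bit b;
4. a₁ → {P,R} and P → {Q,G}.

These constraints satisfy Definition 4. Informally, the state bits are frozen while R is absent, and the link bits are frozen while R is present. The variable R can change only when Ψ holds.

Let X₁(u) consist of a₁, P, Q, the literals describing u, and the variables b⁺ on side 1. Let X₂(v) consist of a₂, the literals describing v, and the variables b⁺ on side 2. Both sets are feasible, as is their union X(u,v). Set X₀ = X₁(u₀).

**Derivable implies reachable.** The set Xᵢ(0) can be removed by flips, whether it stands alone or is part of X(u,v). Delete aᵢ, then P and Q if i = 1, then the variables b⁺, and finally the literals. Thus flips connect X(0,0) to ∅, X(u,0) to X₁(u), and X(0,v) to X₂(v).

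Suppose Ψ(s,z) = 1. Starting from X(s), perform these flips:

- Add the literals of z, then the true gates in topological order.
- Delete Q, add R, and delete P.
- Delete the gates in reverse order, then the variables b⁺, then the literals of s.

Every intermediate set is feasible. The final set consists of a₁, a₂, R and the literals of z, and so does not depend on s. Hence flips connect X(s) and X(t) whenever s and t are linked.

The triple (X₁(u), X₂(v), X(u,v)) is a split. The states s with X(s) reachable therefore satisfy all three conditions of Definition 3. If (u₀,0) is derivable, then X(u₀,0) is reachable, and so is X₀.

**Reachable implies derivable.** For feasible X, define s(X) and z(X) by setting b = 1 exactly when b¹ ∈ X. By the conflicts, every literal in X is true under this assignment. By induction through the circuit, so is every gate in X.

Call X *sound* if either

- R ∉ X and s(X) is derivable, or
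- R ∈ X and Ψ(s, z(X)) = 1 for some derivable s.

The empty set is sound. Consider a flip between X and X′ = X ∪ {y}. We show that X is sound exactly when X′ is.

*Case R ∉ X′.* Suppose y = b¹ for a state bit b on side i. Feasibility of X′ gives aᵢ ∈ X and b⁰ ∉ X. Feasibility of X then gives b⁺ ∈ X, although X contains neither literal of b. This is impossible, so s(X) = s(X′).

*Case R ∈ X.* If y = b¹ for a link bit b, then X contains neither literal of b, contradicting constraint 3. So z(X) = z(X′).

*Case y = R.* Feasibility of X′ gives a₁ ∈ X and Q ∉ X. Constraint 4 for X gives P ∈ X and then G ∈ X. Thus Ψ(s(X), z(X)) = 1. Every s with Ψ(s, z(X)) = 1 is equal or linked to s(X), so the two soundness conditions agree.

Finally, consider a split. Since X∩W₁ is feasible and omits a₂, we have R ∉ X. The three sets have states (u,0), (0,v) and (u,v), so the sound sets respect the split.

Every reachable set is therefore sound. Since R ∉ X₀ and s(X₀) = (u₀,0), the result follows. ∎

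## F Proof of Fact 5

*Proof.* Write T = ⟨𝒞₁,𝒞₂,𝒞₃⟩. Each of the three unnamed clusters is the complement of a disjoint union of blocks. Hence T is the smallest closed family containing the blocks.

Assign each helper a *target*. In a conflict {x,y}, the targets of p and p′ are x and y. In a requirement, the target of p is y and that of p′ is y′.

**Step 1: Contents are feasible.** Let c be valid. The elements {q} show that switches and helpers have coefficients 0 or 1. The elements {x,σᵢ} and {x,σᵢ′} then show that c(x) ∈ {−1,0,1}, and that

X(c) ∩ Wᵢ ≠ ∅ implies c(σᵢ) = c(σᵢ′) = 1.  (1)

If X(c) contained a conflict, both helpers would have coefficient 1, giving value 2 at {p,p′}.

Now consider a requirement x → Y with x ∈ X(c). Its first element in the table forces some helper to have coefficient 1. Let y be that helper's target. By (1), the element containing y, the helper and a switch has value c(y)+2. Hence y ∈ X(c), and X(c) is feasible.

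Call two valid vectors *adjacent* if they differ by a unit vector. Their sets differ by adding or removing a whole block, so both or neither belong to T. Their contents are equal or differ by a flip, so both or neither are reachable.

**Step 2: Sums.** Call a valid vector *good* if its content is reachable. We claim that the good vectors respect every triple (c′, c″, c) of valid vectors with c = c′+c″.

If c″−eⱼ is valid, then so is c−eⱼ = c′+(c″−eⱼ), since its values are nonnegative and at most those of c. We may therefore subtract eⱼ from both c″ and c without changing which of the three vectors are good. The same applies to c′.

Suppose c″(x) = 1 for a variable x. Each element of block x lies in no other variable block, so its value under c″ is at least 1. Thus c″−eₓ is valid. After such subtractions, we may assume that neither c′ nor c″ gives coefficient 1 to a variable.

If X(c″) = ∅, then c″ is good and nonnegative. It can be reduced to zero one unit at a time through valid vectors. So c is good exactly when c′ is, which proves the claim in this case. The case X(c′) = ∅ is symmetric.

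Otherwise both contents are nonempty. They cannot meet the same side Wᵢ, since (1) would give c(σᵢ) = 2. So they lie on opposite sides, and their union is X(c). The three contents form a split, and the claim follows.

**Step 3: Membership implies reachability.** Let 𝒢 = {S(c) : c is good}. If S(c′) and S(c″) are disjoint, then c′+c″ is valid. If S(c′) ⊆ S(c), then c−c′ is valid. By Step 2, 𝒢 is therefore closed under disjoint unions and subset differences. It contains ∅ and all blocks, and its members omit d₀.

Adjoin the complements of the members of 𝒢. The resulting family is closed, because for A, B ∈ 𝒢:

- if A ⊆ D∖B, the difference is D∖(A ∪ B);
- if D∖A ⊆ D∖B, the difference is A∖B;
- D∖A ⊆ B is impossible, because of d₀.

This family therefore contains T. If S(c) ∈ T, then S(c) ∈ 𝒢, since it omits d₀. The values at the elements {q} and {x,σᵢ} determine c, so c is good.

**Step 4: Simulating flips.** Call a valid vector *normal* if all four switches have coefficient 1. We first connect any valid c to a normal vector, through adjacent vectors with the same content.

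Lower every variable coefficient equal to 1 to 0, as in Step 2. Suppose a switch of side i has coefficient 0. By (1), all variables of that side have coefficient 0. Consider the requirements x → Y with x ∈ Wᵢ, and lower to 0 each of their helpers whose target is outside X(c). This preserves validity, because all blocks meeting such a helper have nonnegative coefficients.

Every element of the switch now has value 0. For an element that also contains a helper and its target, those two coefficients are either 0 and 0, or 1 and −1. We can thus raise the switch to 1. Repeating this produces a normal vector.

Now fix a content X, set all switches to 1, and set c(x) = −[x] for every variable. Validity becomes a separate condition on the pair (c(p), c(p′)) ∈ {0,1}² for each constraint:

- For a conflict: c(p) ≥ [x], c(p′) ≥ [y], and c(p)+c(p′) ≤ 1.
- For a requirement: c(p) ≤ [y], c(p′) ≤ [y′], and [x] ≤ c(p)+c(p′) ≤ 1+[x]. If p′ is absent, read c(p′) = [y′] = 0.

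The allowed pairs are connected under changes of one coordinate. For a conflict, 11 is forbidden, and if 10 and 01 are allowed then so is 00. For a requirement, if 11 is allowed then so is 10. If 10 and 01 are allowed, then so is 00 or 11. This excludes the only two disconnected subsets of {0,1}².

Let X ⊆ X′ be feasible and differ in at most one variable. Each constraint has a pair allowed for both sets:

- For a conflict, take ([x],[y]) evaluated in X′.
- For a requirement x → Y with x ∉ X′, take 00.
- For a requirement with x ∈ X′, the set Y meets X. Indeed, either x ∈ X, or X′ = X ∪ {x} and x ∉ Y. Put 1 on exactly one helper whose target is in X.

So every feasible set is a content. Moreover, valid vectors whose contents are equal or differ by a flip are joined by a path of adjacent vectors.

Let ℱ consist of the feasible X such that S(c) ∈ T for one, and hence every, valid c with content X. We have shown that ℱ is closed under flips, and it contains ∅.

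**Step 5: Simulating splits.** For a feasible Xᵢ ⊆ Wᵢ, define cⁱ as follows. Give coefficient −1 to the members of Xᵢ. Give coefficient 1 to:

- the two switches of side i;
- every conflict helper whose target is in Xᵢ;
- for each requirement x → Y with x ∈ Xᵢ, exactly one helper whose target is in Xᵢ;
- for each requirement x → Y with x ∉ Wᵢ, the helper whose target is in Xᵢ, if there is one.

In the last case there is at most one such helper, by Definition 4. All other coefficients are 0. With brackets referring to Xᵢ, the values of cⁱ are:

| Element | if x ∈ Wᵢ | if x ∉ Wᵢ |
|---|---|---|
| x with a switch only | 1−[x] | 0 |
| {x,p} or {y,p′} of a conflict {x,y} | 0 | 0 |
| {p,p′} of a conflict {x,y} | [x]+[y] ≤ 1 | 0 |
| first element of x → Y | 0 | 0 or 1 |
| other elements of x → Y | 0 or 1 | 0 |

So cⁱ is valid and has content Xᵢ. This proves the last assertion of the Fact.

For a split (X₁, X₂, X₁∪X₂), the sets S(c¹) and S(c²) are disjoint. For the elements in the table, this holds because every row has a zero. For the elements {q}, it holds because cⁱ uses only switches of side i and helpers with targets on side i.

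Thus S(c¹+c²) is the disjoint union of S(c¹) and S(c²), and c¹+c² has content X₁∪X₂. Since T respects this triple of sets, ℱ respects the split. Hence ℱ contains every reachable set. ∎

## G Proof of Theorem 2

*Proof.* Fact 1 places the problem in EXPTIME. Facts 3–5 give a polynomial-time reduction from any L ∈ DTIME(2^O(m)) to MEMBER₃, with N ≤ Km for a constant K depending on L. Every EXPTIME language reduces to such a language by padding. For k > 3, repeat a clustering.

By the time hierarchy theorem [5], we can choose L ∈ DTIME(2^O(m)) with no deterministic O(2^m) algorithm. This holds in any fixed machine model that Turing machines simulate with polynomial overhead. Put γ = 2^(1/K). An O(γ^N) algorithm for membership would decide L in time O(2^m), a contradiction. ∎

## H Proof of Theorem 3

*Proof.* Fact 1 again gives the upper bound. For hardness, take an instance from Appendix G, with N elements, closure T and target S = S(c), where c(σ₂) = 0.

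**Shrinking the target.** While S contains a block, remove it. This takes at most N steps and does not change whether S ∈ T. The result is still S(c) for a valid c with c(σ₂) = 0. We claim that now

if S ∉ T, then S contains no nonempty member of T.  (2)

Let A ⊆ S be a nonempty member of T. It omits d₀, so A = S(c′) for a valid c′, by Step 3 of Appendix F. The vector c″ = c−c′ is also valid. Both vanish on σ₂, so by (1) their contents lie in W₁ and cannot both be nonempty. One of the two vectors is therefore nonnegative. If it were nonzero, its set would contain a block, and so would S. Hence it is zero. As A is nonempty, c″ = 0 and S = A ∈ T. This proves (2).

**Enlarging the dataset.** Choose any N′ ≥ max(6N,100). Replace each element other than d₀ by a *class* of three copies. Replace d₀ by a class Z large enough that the new dataset D′ has N′ elements. The three clusterings, their closure and S lift to D′. Write T′ and S′ for the lifts of T and S. Note that Z is disjoint from S′.

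Since |Z| ≥ N′/2+3, we can choose inside Z a three-element set O and at least N′/4−1 pairs, all mutually disjoint. For every d ∈ D′, let H_d consist of:

- one copy other than d from each three-element class outside S′;
- the set O∖{d};
- two of the pairs, neither containing d.

Use a different choice of two pairs for each d. This can be done greedily, since each d has at least (N′/4−2)(N′/4−3)/2 ≥ N′ choices.

The *new sets* are H_d ∪ {d} for every d ∈ D′, and H_d ∪ S′ for every d ∉ S′. Add each new set, with its complement, as a clustering. There are now at most 2N′+3 clusterings.

**If S ∈ T.** For d ∉ S′, the new closure contains H_d = (H_d ∪ S′)∖S′, and hence {d}. Every H_d is a union of these singletons, so the closure also contains {d} for d ∈ S′. It is full.

**If S ∉ T.** Then S′ is nonempty. Say that two sets *cross* if all four regions of their Venn diagram are nonempty. In that case neither set, nor its complement, is comparable with the other set or its complement.

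The two new sets for the same d ∉ S′ cross. Their four regions are H_d, {d}, S′, and a remainder that meets Z.

New sets for distinct d and e also cross, already within Z. They share an element of O. Each contains a pair of which the other contains at most one element. Together they cover at most 13 elements of Z.

Finally, let A ∈ T′ be neither ∅ nor D′. By (2), each of A and D′∖A contains a whole class outside S′. Every new set meets every such class without containing it. So every new set crosses A.

It follows that T′, the new sets and their complements already form a closed family. This family has at most 2^N+4N′ members, so it is not full.

Taking N′ = max(6N,100) transfers EXPTIME-hardness and the exponential lower bound from Appendix G. Taking N′ to be a sufficiently large polynomial in N gives 2^N+4N′ ≤ 2^(N′^ε), which proves the promise version. ∎

## I Proof of Fact 6

*Proof.* Take an instance from Appendix G. Its target S contains the element {σ₁} and omits d₀, so {S, D∖S} is a clustering. Give a pair of elements weight λ > 0 if this clustering keeps them together, and −λ otherwise. Let M be its score. Every other clustering separates a positive pair or joins a negative pair, and so has score at most M−λ.

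The closure represents {S, D∖S} exactly when it contains S. With λ = 1, the MAP score therefore decides membership.

Now let λ = N². If S is in the closure, the partition function is at least exp(M). Otherwise, as there are at most N^N clusterings, it is at most

N^N exp(M−N²) ≤ exp(M−N²/2).

For N ≥ 3 these bounds differ by a factor greater than 4^N. An approximation within a factor 2^N therefore decides membership. ∎
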